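# Scaling Exponents for Minibatch Optimal Transport in Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow models are often trained on pairs chosen by optimal transport (OT) within each minibatch. Chen and Levine (2026) proved that a large enough minibatch, with small enough entropic regularization, lowers both the stochastic-gradient variance and the one-step Euler error. They gave no rates, and we supply them.

For minibatch size $k$, regularization $\varepsilon$ and dimension $d\ge3$, put $h^2=\varepsilon+k^{-2/d}$. For smooth positive densities on smooth uniformly convex domains, the gradient variance has exact order $h^2$. The Euler error is $h^{3+o(1)}$ whenever $\varepsilon\le k^{-3/d}$ or $\varepsilon\ge k^{-2/d}$, and it lies between $h^{3+o(1)}$ and $h^{8/3-o(1)}$ in the remaining range. In particular, unregularized minibatch OT has Euler error $k^{-3/d+o(1)}$. This is polynomially below the bound $k^{-2/d}$ implied by known results on empirical transport maps.

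## 1 Introduction

The value of scaling up one part of a generative model depends on how quickly the extra computation pays off. In flow matching (FM), one such part is the coupling. A velocity field is regressed on segments joining noise to data. The rule that selects these segments affects both the noise in the training gradient and the accuracy of numerical integration.

Minibatch OT selects the segments by matching $k$ noise samples with $k$ data samples (Pooladian et al., 2023; Tong et al., 2024), and entropic regularization makes large $k$ affordable. Chen and Levine (2026, Theorems 4.14, 4.16 and 4.19) show that any fixed baseline $k_0$ is eventually beaten, both in gradient variance and in one-step Euler error. Their limit arguments do not say how large $k$ must be. Their explicit bound on the Euler error stays away from zero unless the OT map is a dilation followed by a translation.

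Statistical OT suggests an answer. A matched pair deviates from the population map by about $k^{-1/d}$, so both quantities are $O(k^{-2/d})$. We show that this is the right order for the variance but not for the Euler error. An Euler step uses the conditional mean of the matched target, and most of the deviation cancels in that mean.

**Contributions.** With $h^2=\varepsilon+k^{-2/d}$, we prove three results.

1. The gradient variance is of order $h^2$, uniformly in $k$ and $\varepsilon\le1$. No rule that pairs samples within a minibatch can beat $k^{-2/d}$.
2. The Euler error is at least $h^{3+o(1)}$ and at most $h^{-o(1)}\min\{h^3+\varepsilon,\ h^4/\sqrt\varepsilon\}$. The same bounds hold for the squared bias of the empirical transport map. This is our main result.
3. The unspecified thresholds of Chen and Levine can be taken to be explicit powers of $k_0$.

These rates require regularity of the marginals that the qualitative theorems do not.

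**Related works.** Error bounds for empirical maps (Manole et al., 2024) and entropic plans (Malamut and Sylvestre, 2025) give Euler errors $O(k^{-2/d})$ and $O(\varepsilon)$ through Jensen's inequality. This route cannot give a better rate in $k$, because a matched target has conditional variance at least $ck^{-2/d}$ (Zhang et al., 2026).

For finitely supported targets, Boïté et al. (2026) and Jeon (2026) obtain rates for the expected minibatch plan. The former also find the one-step error exponent in a one-dimensional two-atom model. We know of no earlier determination of this exponent for continuous marginals in dimension $d\ge3$. Appendix A discusses further work and credits the techniques we use.

## 2 Preliminaries

We use the two performance measures of Chen and Levine (2026).

**Coupling-based FM.** Let $\rho$ couple $q_0$ and $q_1$ on $\mathbb R^d$. For $(X,Y)\sim\rho$, set $X_t=(1-t)X+tY$ and $U=Y-X$. The target uncertainty and the excess cost are
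$$\mathsf R(\rho)=\int_0^1\mathbb E\big|U-\mathbb E[U\mid X_t]\big|^2dt,\qquad \Delta(\rho)=\mathbb E|X-Y|^2-W_2^2(q_0,q_1).$$

Let $\sigma^2_{\rm grad}(\rho)$ be the trace of the covariance of the per-sample FM gradient at a population minimizer. Whenever it appears, we adopt their model assumptions:

- the conditional mean velocity is realizable;
- the model is differentiable at the minimizer, with square-integrable gradient;
- the output has a trainable additive bias;
- the squared operator norm of the parameter Jacobian is at most $M_J$ for all couplings compared.

Their Propositions 4.9 and B.1 and Lemma B.4 give
$$\mathsf R(\rho)\le\Delta(\rho),\qquad 4\,\mathsf R(\rho)\le\sigma^2_{\rm grad}(\rho)\le4M_J\,\mathsf R(\rho).\tag{1}$$
The first inequality follows from the Benamou–Brenier formula and needs no model assumption.

**One-step Euler error.** One Euler step of the exact velocity field maps $x$ to $m_\rho(x)=\mathbb E_\rho[Y\mid X=x]$. Its distributional error is
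$$\mathrm{err}(\rho)=W_2^2\big((m_\rho)_\#q_0,\ q_1\big).$$

## 3 Minibatch OT for Flow Matching

Draw $x_1,\dots,x_k\sim q_0$ and $y_1,\dots,y_k\sim q_1$ independently. A *batch rule* is a random doubly stochastic $k\times k$ matrix $Q$, which may depend on these samples. It induces the coupling $\mathbb E\big[\frac1k\sum_{ij}Q_{ij}\delta_{(x_i,y_j)}\big]$ of $q_0$ and $q_1$. Write
$$K(Q)=\frac1k\sum_{ij}Q_{ij}\log(kQ_{ij})\in[0,\log k],\qquad\lambda=d\varepsilon .$$
Let $P$ attain
$$V_\varepsilon(x_1,\dots,x_k;\mathbf y)=\max_Q\Big\{\sum_{ij}Q_{ij}\langle x_i,y_j\rangle-\lambda kK(Q)\Big\},\tag{2}$$
and let $\pi_{k,\varepsilon}$ be the induced coupling. This is the coupling of Chen and Levine, whose cost is $|x-y|^2/(2d)$. The case $\varepsilon=0$ is unregularized minibatch OT.

Define the *mean potential*
$$\phi_\varepsilon(x)=\mathbb E\,V_\varepsilon(x,x_2,\dots,x_k;\mathbf y).$$
The function $V_\varepsilon$ is convex in $x_1$, with subgradient $\sum_jP_{1j}y_j$. Hence $\phi_\varepsilon$ is convex, and by exchangeability
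$$m_{\pi_{k,\varepsilon}}=\nabla\phi_\varepsilon\quad q_0\text{-almost everywhere}\tag{3}$$
whenever $q_0$ has a density. Throughout, $h=(\varepsilon+k^{-2/d})^{1/2}$.

## 4 Main Results

All proofs are in Appendix B. The constants $c,C>0$ never depend on $k$ or $\varepsilon$.

**Assumption 4.1 (Smooth marginals).** The dimension satisfies $d\ge3$. For $i=0,1$, the law $q_i$ has a strictly positive density $f_i\in C^\infty(\overline\Omega_i)$ on a bounded, open, uniformly convex set $\Omega_i$ with $C^\infty$ boundary.

Under this assumption, the Brenier map $T=\nabla\varphi$ is a smooth diffeomorphism $\overline\Omega_0\to\overline\Omega_1$, and $\Lambda^{-1}I\preceq\nabla^2\varphi\preceq\Lambda I$ for some $\Lambda\ge1$ (Caffarelli, 1996; Urbas, 1997).

### 4.1 On the rate of the gradient variance

**Theorem 4.2.** *Suppose that Assumption 4.1 holds, or that $d\ge5$ and $q_0,q_1$ have bounded densities with bounded supports. Then, for all $k\ge1$ and $0\le\varepsilon\le1$,*
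$$c\,h^2\le\mathsf R(\pi_{k,\varepsilon})\le\Delta(\pi_{k,\varepsilon})\le C\,h^2 .$$
*Consequently $\sigma^2_{\rm grad}(\pi_{k,\varepsilon})\asymp\varepsilon+k^{-2/d}$. Moreover, every coupling $\rho$ induced by a batch rule satisfies $\mathsf R(\rho)\ge ck^{-2/d}$.*

At fixed $\varepsilon$, enlarging the minibatch beyond $\varepsilon^{-d/2}$ therefore gains at most a constant factor.

### 4.2 On the rate of the integration error

The first step shows that a nearly optimal batch rule has nearly the same conditional mean as the optimal one. Part (i) needs no regularization, although (2) is then a linear program.

**Proposition 4.3 (Stability).** *Let $q_0,q_1$ have bounded supports, and let $\rho$ be induced by a batch rule $Q$.*

*(i) For every bounded measurable vector field $\zeta$,*
$$\int\big[\langle\zeta(x),m_\rho(x)\rangle-\phi_0(x+\zeta(x))+\phi_0(x)\big]\,dq_0(x)\le\tfrac12\big[\Delta(\rho)-\Delta(\pi_{k,0})\big].$$

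*(ii) If $\varepsilon>0$ and $\mathbb EK(Q)=\mathbb EK(P)$, then*
$$\lambda\,\mathrm{KL}(\rho\,\|\,\pi_{k,\varepsilon})\le\tfrac12\big[\Delta(\rho)-\Delta(\pi_{k,\varepsilon})\big].$$

The second step is an auxiliary regularity estimate, valid up to the boundary.

**Proposition 4.4 (Localization).** *Under Assumption 4.1, fix $\delta\in(0,1)$ and $N\ge1$. The following hold for all sufficiently small $h$.*

*(i) With probability at least $1-h^N$, every row and every column of $P$ gives mass at most $h^N$ to the pairs with $|x_i-T^{-1}(y_j)|>h^{1-\delta}$.*

*(ii) The oscillation of $\phi_\varepsilon-\varphi$ on $\Omega_0$ is at most $h^{2-2\delta}$.*

We combine these by moving both minibatches along a flow that preserves their laws. On average, the old matching remains nearly optimal after the move. By Proposition 4.3, the bias $\nabla(\phi_\varepsilon-\varphi)$ is then controlled by local averages of the gradient of a mean potential. By Proposition 4.4(ii), these averages are small.

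**Theorem 4.5.** *Under Assumption 4.1, for every $\delta>0$ there is $h_0>0$ such that all $k\ge1$ and $\varepsilon\ge0$ with $h\le h_0$ satisfy*
$$h^{3+\delta}\ \le\ \mathrm{err}(\pi_{k,\varepsilon})\ \le\ \|m_{\pi_{k,\varepsilon}}-T\|^2_{L^2(q_0)}\ \le\ h^{-\delta}\min\Big\{h^3+\varepsilon,\ \frac{h^4}{\sqrt\varepsilon}\Big\}.$$
*In particular, as $h\to0$:*

- *$\mathrm{err}(\pi_{k,\varepsilon})=k^{-3/d+o(1)}$ if $0\le\varepsilon\le k^{-3/d}$;*
- *$\mathrm{err}(\pi_{k,\varepsilon})=\varepsilon^{3/2+o(1)}$ if $\varepsilon\ge k^{-2/d}$;*
- *$k^{-3/d-o(1)}\le\mathrm{err}(\pi_{k,\varepsilon})\le k^{-8/(3d)+o(1)}$ in between.*

The exponent $3$ comes from a boundary layer of width about $h$, in which the Euler step is pulled inward by about $h$.

The two theorems give explicit thresholds for beating a baseline.

**Corollary 4.6.** *(i) Under the hypotheses of Theorem 4.2, there is $C$ such that, for every $k_0\ge1$,*
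$$k\ge Ck_0,\quad\varepsilon\le k_0^{-2/d}/C\quad\Longrightarrow\quad\sigma^2_{\rm grad}(\pi_{k,\varepsilon})\le\tfrac12\sigma^2_{\rm grad}(\pi_{k_0,\varepsilon}).$$

*(ii) Under Assumption 4.1, for every $\delta>0$ and all sufficiently large $k_0$,*
$$k\ge k_0^{9/8+\delta},\quad\varepsilon\le k_0^{-2/d-\delta}\quad\Longrightarrow\quad\mathrm{err}(\pi_{k,\varepsilon})\le\tfrac12\mathrm{err}(\pi_{k_0,\varepsilon}).$$
*For $\varepsilon=0$, it suffices that $k\ge k_0^{1+\delta}$.*

## 5 Conclusion

Larger OT minibatches help optimization and integration at different speeds. Without regularization, the gradient variance decays as $k^{-2/d}$ and the one-step error as $k^{-3/d+o(1)}$.

We have not determined the Euler exponent for $k^{-3/d}\ll\varepsilon\ll k^{-2/d}$, where our bounds place it between $8/(3d)$ and $3/d$. The results concern exact velocity fields and compactly supported marginals, so they do not cover a Gaussian source.

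## A Further Related Works

**Small-regularization theory.** The proof of Theorem 4.2 adapts to minibatches the method by which Malamut and Sylvestre (2025) separate cost from entropy. Quantized competitors and the use of the coordinate $x+y$ appear in Eckstein and Nutz (2024) and Carlier et al. (2023).

Faster rates for the population entropic map are known under finite Fisher information or on all of $\mathbb R^d$ (Pooladian and Niles-Weed, 2021; Mulcahy and Pal, 2026). Our densities jump at the boundary and fall outside those settings.

**Regularity of random matchings.** Proposition 4.4 follows the linearization strategy of Goldman et al. (2021). Goldman et al. (2026) bound all moments of the displacement on the torus, up to logarithms. González-Sanz et al. (2026) show that one-sample empirical potentials converge faster than their gradients. We need a version with a boundary and with regularization, so we include a proof.

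**Concavity and symmetry arguments.** The concavity behind Proposition 4.3(i) is an analogue of convex rounding for matroid valuations (Dughmi et al., 2011). We derive it from the permanent, in the spirit of the tropical limits in Brändén and Huh (2020). Deforming a configuration in two opposite directions, so that first-order changes in energy cancel, is the Mermin–Wagner method as used by Fröhlich and Pfister (1981).

## B Missing Proofs

Write $\pi=\pi_{k,\varepsilon}$. Constants may depend on the marginals and on the fixed exponents $\delta,\beta,N$.

Under Assumption 4.1, set $\Omega=\Omega_0$, $A=\nabla^2\varphi$ and $w_\varepsilon=\phi_\varepsilon-\varphi$. We pull targets back to $\Omega$ by writing $Z=T^{-1}(Y)$ and $z_j=T^{-1}(y_j)$, which have law $q_0$. The Bregman divergence
$$D(x,z)=\varphi(x)-\varphi(z)-\langle T(z),x-z\rangle$$
satisfies, for every coupling $\rho$,
$$c|x-z|^2\le D(x,z)\le C|x-z|^2,\qquad\Delta(\rho)=2\,\mathbb E_\rho D(X,Z).\tag{4}$$
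For $\varepsilon>0$, the maximizer in (2) has the Gibbs form
$$\lambda\log P_{ij}=\langle x_i,y_j\rangle-\alpha_i-\psi_j.\tag{5}$$

### B.1 Theorem 4.2

*Proof.* Let $\rho$ be induced by a batch rule $Q$, and put $I(\rho)=\mathrm{KL}(\rho\|q_0\otimes q_1)$. The uniform matrix induces $q_0\otimes q_1$, so data processing gives $I(\rho)\le\mathbb EK(Q)\le\log k$.

Let $\mathrm{Ent}$ denote differential entropy. The marginal densities are bounded, so $\mathrm{Ent}(X,Y)\ge-C-I(\rho)$. The map $(X,Y)\mapsto(X_t,U)$ preserves volume, and $X_t$ lies in a fixed bounded set. The Gaussian maximum-entropy bound therefore gives
$$-C-I(\rho)\le\mathrm{Ent}(X_t)+\mathrm{Ent}(U\mid X_t)\le C+\tfrac d2\log\mathbb E\big|U-\mathbb E[U\mid X_t]\big|^2 .$$
Exponentiating and integrating over $t$, we obtain
$$\Delta(\rho)\ge\mathsf R(\rho)\ge c\,e^{-2I(\rho)/d}\ge c\,k^{-2/d}.\tag{6}$$

Next we claim that $\Delta(\pi_{k,0})\le Ck^{-2/d}$. For bounded supports and $d\ge5$, this follows from the bound $\mathbb E|W_2^2(\hat q_0,\hat q_1)-W_2^2(q_0,q_1)|\le Ck^{-2/d}$ for empirical measures (Chizat et al., 2020, Theorem 2). Under Assumption 4.1, (4) bounds $\Delta(\pi_{k,0})$ by
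$$C\,\mathbb E\min_\sigma\frac1k\sum_i|x_i-z_{\sigma(i)}|^2 .$$
This is $O(k^{-2/d})$ for two independent samples from a positive Hölder density on a smooth bounded domain with $d\ge3$ (Goldman and Trevisan, 2024, Corollary 1.5 and Remark 1.2). The case $\varepsilon=0$ follows.

Let $0<\varepsilon\le1$, and let $\sigma$ be an optimal permutation for the minibatch. Group the pairs $(x_i,y_{\sigma(i)})$ by the grid cube of side $\sqrt\varepsilon$ that contains $x_i+y_{\sigma(i)}$. Let $Q$ pair sources and targets uniformly within each group.

Then $K(Q)$ is the entropy of the group proportions, so $K(Q)\le\log(C\varepsilon^{-d/2})$. The average inner product falls by the mean within-group covariance of $x_i$ and $y_{\sigma(i)}$. Since $\langle v,v'\rangle\le|v+v'|^2/4$, this loss is at most $d\varepsilon/4$. Optimality of $P$ gives
$$\tfrac12\Delta(\pi)+\lambda I(\pi)\le\tfrac12\Delta(\pi_{k,0})+\lambda\log(C\varepsilon^{-d/2}).\tag{7}$$

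Because $\Delta(\pi)\ge\Delta(\pi_{k,0})$, we get $I(\pi)\le\log(C\varepsilon^{-d/2})$. By (6), $\mathsf R(\pi)\ge c\varepsilon$.

Conversely, (6) gives $I(\pi)\ge\frac d2\log(c/\Delta(\pi))$. Substituting this into (7) yields
$$\Delta(\pi)\le\Delta(\pi_{k,0})+d^2\varepsilon\log\frac{C\Delta(\pi)}{\varepsilon}\le Ck^{-2/d}+\tfrac12\Delta(\pi)+C\varepsilon .$$
Thus $\Delta(\pi)\le Ch^2$. The claim about $\sigma^2_{\rm grad}$ follows from (1). ∎

### B.2 Proposition 4.3

We first establish a concavity property.

**Lemma B.1.** *For a compactly supported law $\mu$, let $\mathcal F(\mu)=\frac1k\mathbb EV_0$, with the sources drawn independently from $\mu$ and the targets from $q_1$. Then*
$$\mathcal F(\mu)\le\mathcal F(q_0)+\int\phi_0\,d(\mu-q_0).$$

*Proof.* For $k=1$ there is equality, so let $k\ge2$. Fix positive vectors $v_3,\dots,v_k\in\mathbb R^k$. Let $\mathsf p(v,v')$ be the permanent of the matrix with rows $v,v',v_3,\dots,v_k$. Alexandrov's inequality (van Lint and Wilson, 2001, Chapter 12) states that
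$$\mathsf p(v,v')^2\ge\mathsf p(v,v)\,\mathsf p(v',v')$$
for positive $v$ and every real $v'$.

Choose a positive $v_0$ with $\mathsf p(v_0,v_0)=1$. By the inequality, $-\mathsf p$ is positive semidefinite on $\{v:\mathsf p(v_0,v)=0\}$. For positive $v$, set $\bar v=v/\mathsf p(v_0,v)$. Then
$$\kappa(v,v')=-\mathsf p(\bar v-v_0,\bar v'-v_0)=1-\mathsf p(\bar v,\bar v')$$
is a positive semidefinite kernel with $\kappa(v,v)<1$. Hence $|\kappa|<1$, and
$$\log\mathsf p(v,v')=\log\mathsf p(v_0,v)+\log\mathsf p(v_0,v')-\sum_{l\ge1}\frac{\kappa(v,v')^l}{l}.$$
The series is positive semidefinite by the Schur product theorem.

Take the rows $v(x)=(e^{n\langle x,y_j\rangle})_{j\le k}$ and $v_i=v(x_i)$. Then $n^{-1}\log\mathsf p(v(x),v(x'))$ converges uniformly to $V_0(x,x',x_3,\dots,x_k;\mathbf y)$ as $n\to\infty$. The signed measure $\nu=\mu-q_0$ has mass zero, so
$$\iint V_0(x,x',x_3,\dots,x_k;\mathbf y)\,d\nu(x)\,d\nu(x')\le0 .$$

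Since $V_0$ is symmetric in the sources, the second derivative of $t\mapsto\mathcal F(q_0+t\nu)$ on $[0,1]$ is $k-1$ times an average of such integrals. This function is therefore concave. Its derivative at $0$ is $\int\phi_0\,d\nu$. ∎

*Proof of Proposition 4.3.* (i) The matrix $Q$ is feasible for the sources $x_i+\zeta(x_i)$, which are independent with law $\mu=(\mathrm{id}+\zeta)_\#q_0$. By Lemma B.1,
$$\mathbb E_\rho\langle X+\zeta(X),Y\rangle\le\mathcal F(\mu)\le\mathbb E_{\pi_{k,0}}\langle X,Y\rangle+\mathbb E\big[\phi_0(X+\zeta(X))-\phi_0(X)\big].$$
Rearranging proves the claim.

(ii) By (5), the objective in (2) at $P$ exceeds its value at $Q$ by exactly $\lambda\sum_{ij}Q_{ij}\log(Q_{ij}/P_{ij})$. Divide by $k$ and take expectations. The entropy terms cancel, and data processing gives the claim. ∎

### B.3 Proposition 4.4

Write $\Omega(x,R)=\Omega\cap B(x,R)$. For $x\in\Omega$ and bounded $R$, this convex set contains a ball of radius $cR$. Define
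$$[G]_R=\int_\Omega\|G\|_{L^\infty(\Omega(x,R))}\,dx .$$
We have $\Omega(x,R/2)\subset\Omega(x_0,R)$ for $x_0\in\Omega(x,R/2)$. Averaging over $x_0$ shows that $\|G\|_\infty\le CR^{-d}[G]_R$, and that every $e\ge0$ satisfies
$$\int_\Omega e(x)\|G\|_{L^\infty(\Omega(x,R/2))}dx\le C[G]_R\,\sup_{x_0\in\Omega}R^{-d}\int_{\Omega(x_0,R)}e .\tag{8}$$

Fix an even smooth function $0\le\chi\le1$, equal to $1$ on $B(0,\frac12)$ and compactly supported in $B(0,1)$. Let $g_{x,r}$ be the probability density on $\Omega$ proportional to $\chi((\cdot-x)/r)$. Denote local averages by $\langle v\rangle_r(x)=\int v\,g_{x,r}$.

**Lemma B.2.** *Let $\beta\in(0,1)$, $\theta,R\in(0,1]$ and $x,x'\in\Omega$. There is $F\in C^\infty(\overline\Omega)$ such that every Lipschitz $v$ satisfies*
$$\langle v\rangle_{\theta R}(x)-\langle v\rangle_{\theta R}(x')=\int\langle\nabla F,A^{-1}\nabla v\rangle\,dq_0,$$
*and $[\nabla F]_R+[\nabla^2F]_R\le C_\theta R^{-\beta}$. If $|x-x'|\le4R$, then also $[\nabla F]_R\le C_\theta R^{1-\beta}$.*

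*Proof.* Put $g=g_{x,\theta R}-g_{x',\theta R}$. Let $F$ be the mean-zero solution of $-\mathrm{div}(f_0A^{-1}\nabla F)=g$ with zero conormal derivative. The identity is the weak form of this equation.

For $1<p<\infty$ with conjugate exponent $p'$, elliptic regularity (Agmon et al., 1959; Byun and Wang, 2005) gives
$$\|F\|_{W^{j+2,p}}\le C\|g\|_{W^{j,p}},\qquad\|\nabla F\|_p\le C\sup\Big\{\int gv:\|\nabla v\|_{p'}\le1\Big\}.$$
Take $p'=d/\beta$. The first estimate gives $\|\nabla F\|_1\le C_\theta R^{-\beta}$, and $\|\nabla^jF\|_1\le C_\theta R^{2-j-\beta}$ for $2\le j\le d+3$. If $|x-x'|\le4R$, the second estimate and Morrey's inequality give $\|\nabla F\|_1\le CR^{1-\beta}$.

Finally, the rescaled Sobolev inequality on the sets $\Omega(\cdot,R)$ gives $[G]_R\le C\sum_{j=0}^{d+1}R^j\|\nabla^jG\|_1$. Apply this to $\nabla F$ and $\nabla^2F$. ∎

*Proof of Proposition 4.4(i).* The assumption is symmetric in the marginals and $T$ is bi-Lipschitz, so it suffices to treat rows. Fix $\beta=\delta/(8d+8)$ and put $\eta=h^{1-\beta}$.

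Consider a density bounded above and below on a bounded connected Lipschitz domain, with $d\ge3$. For any fixed $N'$, its empirical measure is within $C(\log k/k)^{1/d}$ of it in $W_\infty$, except with probability $O(k^{-N'})$ (García Trillos and Slepčev, 2015, Theorem 1.1). We work on the event that this holds for both $(x_i)$ and $(z_j)$. For small $h$, the event has probability at least $1-h^N$, and both distances are below $\eta$.

**Step 1: most of each row is nearly tight.** Take $\psi_j$ from (5), or from linear programming duality if $\varepsilon=0$. Define
$$\hat\phi(x)=\max_j\{\langle x,y_j\rangle-\psi_j\},\qquad\Gamma_{ij}=\hat\phi(x_i)+\psi_j-\langle x_i,y_j\rangle\ge0 .$$
Call $(i,j)$ *tight* if $\Gamma_{ij}\le\eta^2$. When $\varepsilon=0$, all the mass of $P$ is on tight pairs.

Let $\varepsilon>0$. Row $i$ is proportional to $e^{-\Gamma_{ij}/\lambda}$, and $\Gamma_{ij_*}=0$ for some $j_*$. The column constraints give $\psi_j=\lambda\log\sum_ie^{(\langle x_i,y_j\rangle-\alpha_i)/\lambda}$, which is Lipschitz in $y_j$. Hence $\Gamma_{ij}\le C|z_j-z_{j_*}|$.

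At least $kh^{3d}$ indices $j$ satisfy $\Gamma_{ij}\le\eta^2/2$. This is trivial if $k\le h^{-3d}$. Otherwise the $W_\infty$ bound is below $h^2$, so $B(z_{j_*},2h^2)$ contains at least $ckh^{2d}$ of the $z_j$.

The non-tight mass of each row is therefore at most $h^{-3d}e^{-\eta^2/(2\lambda)}$. This is smaller than every fixed power of $h$, since $\eta^2/\lambda\ge h^{-2\beta}/d$.

Let $u=\hat\phi-\varphi$ and $L=\|\nabla u\|_{L^\infty(\Omega)}\le C$. A tight pair satisfies
$$\hat\phi(x')\ge\hat\phi(x_i)+\langle y_j,x'-x_i\rangle-\eta^2\quad\text{for all }x'.\tag{9}$$
Taking $x'=z_j$ gives $D(x_i,z_j)\le u(z_j)-u(x_i)+\eta^2$, so $|x_i-z_j|\le C(L+\eta)$. It remains to prove
$$L\le Ch^{1-(2d+2)\beta},\tag{10}$$
and we may assume that $L\ge\eta$.

Define $\tau=T^{-1}\circ\nabla\hat\phi$ almost everywhere on $\Omega$. Convexity and Taylor's formula give $|\tau(x)-x|\le C|\nabla u(x)|$ and
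$$c|\nabla u(x)|^2\le D(x,\tau(x))\le u(\tau(x))-u(x),\qquad\tau(x)-x=A(x)^{-1}\nabla u(x)+O(|\nabla u(x)|^2).\tag{11}$$

**Step 2: $\tau$ nearly preserves $q_0$.** We claim that, for a large constant $C_0$, bounded $R\ge C_0L$ and Lipschitz $F$,
$$\Big|\int(F\circ\tau-F)\,dq_0\Big|\le C\eta\,[\nabla F]_R.\tag{12}$$

Draw $(i,j)$ from $P/k$. Glue on $X',Z'\sim q_0$ with $|X'-x_i|\le\eta$ and $|Z'-z_j|\le\eta$. The left side of (12) equals $|\mathbb E[F(\tau(X'))-F(Z')]|$. Non-tight pairs have probability at most $\eta^{d+1}$, so they contribute at most $C\eta^{d+1}\|\nabla F\|_\infty\le C\eta[\nabla F]_R$.

For a tight pair, both $\tau(X')$ and $Z'$ lie within $CL\le R/2$ of $X'$. To compare them more precisely, put $\eta'=2\sqrt d\,\eta$ and
$$H(x)=\sum_{l=1}^d\big[\hat\phi(x+\eta'\mathbf e_l)+\hat\phi(x-\eta'\mathbf e_l)-2\hat\phi(x)\big].$$
The difference between $\hat\phi$ and its tangent plane at $x$ is convex and nonnegative. It is at most $H(x)$ at the points $x\pm\eta'\mathbf e_l$, hence on their convex hull, which contains $B(x,2\eta)$. Apply (9) with $x'-x_i$ of length $\eta$ in the direction of $y_j-\nabla\hat\phi(X')$. This gives
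$$\eta\,|y_j-\nabla\hat\phi(X')|\le H(X')+\eta^2 .$$
Thus $|\tau(X')-Z'|\le e(X')$, where we set $e=CL$ within distance $\eta'$ of $\partial\Omega$ and $e=C(\eta+H/\eta)$ elsewhere.

The boundary part of $\Omega(x_0,R)$ has volume at most $C\eta R^{d-1}$. The remaining part is convex, so a line parallel to $\mathbf e_l$ meets it in a segment. On this segment extended by $\eta'$, the monotone function $\partial_l\hat\phi$ varies by at most $C(R+L)\le CR$. The $l$-th second difference therefore integrates to at most $C\eta^2R$ along the segment.

It follows that $\int_{\Omega(x_0,R)}e\le C\eta R^d$, and (8) proves (12).

**Step 3: a crude bound on $L$.** Choose $x$ with $|\nabla u(x)|\ge L/2$. By (11), $u(\tau(x))-u(x)\ge cL^2$. Since $u$ is $L$-Lipschitz, half of this gap persists between $\Omega(x,c'L)$ and $\Omega(\tau(x),c'L)$ for a small $c'$. Poincaré's inequality on a convex set gives
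$$\int_{\Omega(x,CL)}|\nabla u|^2\ge cL^{d+2}.\tag{13}$$
On the other hand, (11) and (12), with $F=u$ and $R$ a large constant, give $\int_\Omega|\nabla u|^2\le C\eta L$. Hence $L\le C\eta^{1/(d+1)}$.

**Step 4: improving the bound.** Set $R=Lh^{-2\beta}$. For small $h$, Step 3 gives $\max\{h,C_0L\}\le R\le1$. Define
$$\mathcal E=\sup_{x_0\in\Omega}R^{-d}\int_{\Omega(x_0,R)}|\nabla u|^2 .$$
By (13), $cL^2h^{2d\beta}\le\mathcal E\le CL^2$.

For smooth $F$, expand $F\circ\tau-F$ using (11), and bound the remainder by (8). Together with (12), this gives
$$\Big|\int\langle\nabla F,A^{-1}\nabla u\rangle dq_0\Big|\le C\eta[\nabla F]_R+C\mathcal E\big([\nabla F]_R+[\nabla^2F]_R\big).$$
By Lemma B.2, every $x\in\Omega(x_0,4R)$ then satisfies
$$|\langle u\rangle_{\theta R}(x)-\langle u\rangle_{\theta R}(x_0)|\le W:=C_\theta h^{-\beta}(\eta R+\mathcal E).$$

Jensen's inequality and integration along segments give
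$$\|u-\langle u\rangle_{\theta R}\|_{L^2(\Omega(x_0,4R))}\le C\theta R\,\|\nabla u\|_{L^2(\Omega(x_0,5R))},$$
with $C$ independent of $\theta$. So $\bar u=u-\langle u\rangle_{\theta R}(x_0)$ satisfies
$$\|\bar u\|_{L^2(\Omega(x_0,4R))}\le CR^{d/2}\big(\theta R\sqrt{\mathcal E}+W\big).\tag{14}$$

Let $0\le\omega\le1$ be $R^{-1}$-Lipschitz, equal to $1$ on $B(x_0,2R)$ and to $0$ outside $B(x_0,3R)$. By (11),
$$c\int_{\Omega(x_0,R)}|\nabla u|^2\le\int(\omega\circ\tau)(\bar u\circ\tau-\bar u)\,dq_0=\int\big[(\omega\bar u)\circ\tau-\omega\bar u\big]dq_0+\int(\omega-\omega\circ\tau)\,\bar u\,dq_0 .$$
The function $\omega\bar u$ is $CL$-Lipschitz and vanishes outside $B(x_0,3R)$. By (12), the first term on the right is at most $C\eta LR^d$.

In the second term, $|\omega-\omega\circ\tau|$ is at most $C|\nabla u|/R$ and vanishes outside $B(x_0,4R)$. Apply Cauchy–Schwarz and (14), and take the supremum over $x_0$:
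$$\mathcal E\le C\eta L+C\theta\mathcal E+C_\theta h^{-\beta}\sqrt{\mathcal E}\,\big(\eta+\mathcal E/R\big).$$

Fix $\theta$ with $C\theta\le\frac14$. Since $h^{-\beta}\sqrt{\mathcal E}/R\le Ch^\beta$, the last summand can also be absorbed for small $h$. We obtain
$$cL^2h^{2d\beta}\le\mathcal E\le Ch^{-\beta}\eta L,$$
which is (10). ∎

*Proof of Proposition 4.4(ii).* Put $R=h^{1-\beta}$ with $\beta=\delta/2$. By part (i), $\pi(|X-Z|>R)\le2h^N$, where we take $N\ge\max\{d+2,d/\beta\}$. By (3), $\nabla w_\varepsilon(X)=\mathbb E[Y-T(X)\mid X]$.

Let $F$ be given by Lemma B.2 with $\theta=1$ and arbitrary $x,x'$. Since $X$ and $Z$ have the same law, $\mathbb E[F(Z)-F(X)]=0$. Expand this identity using
$$Z-X=A(X)^{-1}(Y-T(X))+O(|Z-X|^2).$$
The result is
$$|\langle w_\varepsilon\rangle_R(x)-\langle w_\varepsilon\rangle_R(x')|\le C(R^2+h^NR^{-d})\big([\nabla F]_R+[\nabla^2F]_R\big)\le CR^{2-\beta}.$$

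Jensen's inequality gives $\|\nabla w_\varepsilon\|_{L^{d/\beta}(\Omega)}\le CR$. By Morrey's inequality, $|w_\varepsilon-\langle w_\varepsilon\rangle_R|\le CR^{2-\beta}$ on $\Omega$. The oscillation of $w_\varepsilon$ is therefore at most $CR^{2-\beta}\le h^{2-2\delta}$ for small $h$. ∎

### B.4 Theorem 4.5

The middle inequality holds because $(m_\pi(X),T(X))$ couples $(m_\pi)_\#q_0$ with $q_1$. For the other two, it suffices to allow a loss $h^{C\delta}$, since $\delta$ is arbitrary.

Fix a small $\delta$ and put $M=h^{1-\delta}$. Apply Proposition 4.4 with $N=10$, both to $(k,\varepsilon)$ and to $(k,0)$. Since $k^{-1/d}\le h$, this gives
$$\pi(|X-Z|>M)\le2h^{10},\qquad\operatorname{osc}_\Omega w_\varepsilon\le M^2,\qquad\operatorname{osc}_\Omega w_0\le M^2.\tag{15}$$

*Proof of the upper bound.* Let $b=m_\pi-T=\nabla w_\varepsilon$. Unmarked norms are in $L^2(q_0)$. If $s\ge M$ and $S\subset\Omega$ has volume at most $Cs$, then (15) gives
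$$\mathbb E_\pi\big[|X-Z|^2;\ X\in S\text{ or }Z\in S\big]\le CM^2s.\tag{16}$$
In particular, the points within $C_1M$ of $\partial\Omega$ contribute at most $CM^3$ to $\|b\|^2$. Here $C_1$ is a large constant chosen below.

Cover the rest of $\Omega$ by $O(\log(1/h))$ dyadic layers $\{s\le\mathrm{dist}(\cdot,\partial\Omega)<2s\}$ with $s\ge C_1M$. In each layer, take a maximal $s/8$-separated set and split it into at most $C$ classes, each of which is $2s$-separated. Fix one class $\{c_l\}$ and put $E=\bigcup_lB(c_l,s/8)$. It suffices to bound $\|b1_E\|^2$.

**Step 1: deforming the minibatch.** Let $0<r\le\sqrt{Ms}$. For $|a|\le r$, define
$$\xi_a(x)=\frac1{(d-1)f_0(x)}\sum_l\mathrm{div}\Big[\chi\Big(\frac{x-c_l}{s}\Big)\big(a\otimes(x-c_l)-(x-c_l)\otimes a\big)\Big],$$
with the divergence taken along rows. This field has four properties:

- $\mathrm{div}(f_0\xi_a)=0$, because the matrix is antisymmetric;
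- its support is a compact subset of $\Omega$, contained in the set $\bigcup_lB(c_l,s)$ of volume at most $Cs$;
- $|\nabla^j\xi_a|\le Crs^{-j}$ for $j\le2$;
- $\xi_a=a/f_0$ on each $B(c_l,s/2)$.

Its time-one flow $\Phi_a$ preserves $q_0$, and $\Phi_{-a}=\Phi_a^{-1}$.

The points $\Phi_a(x_i)$ and $T(\Phi_a(z_j))$ have the same joint law as the original minibatch. Using the old matrix $P$ on them defines a batch rule with the same expected entropy as the optimal rule. It induces the law $\rho_a$ of $(\Phi_a(X),T(\Phi_a(Z)))$. Put $b_a=m_{\rho_a}-T$.

Draw $a$ with density proportional to $\chi(a/r)$. For $x\in E$, let $p_x$ be the density of $\Phi_a(x)$. We claim that
$$\mathbb E_a\Delta(\rho_a)-\Delta(\pi)\le C\frac{M^2r^2}{s},\qquad\|(b_a\circ\Phi_a-b)1_E\|^2\le C\frac{M^2r^2}{s},\qquad\int|\nabla p_x|\le\frac Cr .\tag{17}$$

For the first bound, write $D(x,z)=\langle x-z,\bar A(x,z)(x-z)\rangle$ with $\bar A$ smooth. Move $x$ and $z$ along $\xi_a$ for $|t|\le1$, and let $v_t$ be their difference. Then
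$$|v_t|\le C|v_0|,\qquad|\dot v_t|\le C(r/s)|v_0|,\qquad|\ddot v_t|\le C(r/s)^2|v_0| .$$
The first two time derivatives of $\bar A$ are $O(r)$ and $O(r^2/s)$. So the second time derivative of $D$ is $O((r/s)^2|x-z|^2)$, and it vanishes if neither point is in the support of $\xi_a$. The first-order terms cancel between $a$ and $-a$. Now apply (4) and (16).

For the second bound, note that $G=T\circ\Phi_a-T$ is $Cr/s$-Lipschitz and that
$$b_a(\Phi_a(x))-b(x)=\mathbb E[G(Z)-G(X)\mid X=x].$$
Jensen's inequality and (16) give the claim.

For the third bound, choose $C_1\ge8$ so large that trajectories from $B(c_l,s/8)$ stay in $B(c_l,s/4)$. They then solve $\dot x=a/f_0(x)$. The map $a\mapsto\Phi_a(x)$ has derivative $I/f_0(x)$ at $0$, and its second derivatives are bounded independently of $s$. Since $r\le C\sqrt M$ is small, it is a diffeomorphism on $B(0,r)$ whose inverse is bounded in $C^2$. A change of variables completes the proof of (17).

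**Step 2: the bound $h^3+\varepsilon$.** We have $|b(x)|\le\Lambda M+C\pi(|X-Z|>M\mid X=x)$. So the set $\{|b|>2\Lambda M\}$ contributes at most $Ch^{10}$ to $\|b\|^2$. Define
$$\zeta=\Lambda^{-1}b\,1_{E\cap\{|b|\le2\Lambda M\}}.$$
Then $|\zeta|\le2M\le s/4$, so $\Phi_a(x)+\zeta(x)\in\Omega$.

Apply Proposition 4.3(i) to $\rho_a$ and the field $\zeta\circ\Phi_a^{-1}$, and change variables by $\Phi_a$. Write $\phi_0=\varphi+w_0$ and use $\nabla^2\varphi\preceq\Lambda I$. Optimality in (2) also gives $\frac12[\Delta(\pi)-\Delta(\pi_{k,0})]\le\lambda\log k$. We obtain
$$\int\Big[\langle\zeta,b_a\circ\Phi_a\rangle-\frac\Lambda2|\zeta|^2\Big]dq_0\le\int\big[w_0(\Phi_a+\zeta)-w_0(\Phi_a)\big]dq_0+\tfrac12\big[\Delta(\rho_a)-\Delta(\pi)\big]+\lambda\log k .$$

Now average over $a$. The field $\zeta$ does not depend on $a$, so (15) and (17) give
$$\big|\mathbb E_a\big[w_0(\Phi_a(x)+\zeta(x))-w_0(\Phi_a(x))\big]\big|\le M^2\int|p_x(\cdot-\zeta(x))-p_x|\le\frac{CM^2}{r}|\zeta(x)| .$$
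Using $\langle\zeta,b\rangle=\Lambda|\zeta|^2$, $q_0(E)\le Cs$ and (17), we get
$$\frac\Lambda2\|\zeta\|^2\le C\|\zeta\|\Big(\frac{Mr}{\sqrt s}+\frac{M^2\sqrt s}{r}\Big)+C\frac{M^2r^2}{s}+\lambda\log k .$$
The choice $r=\sqrt{Ms}$ yields
$$\|b1_E\|^2\le C(M^3+\varepsilon\log k).\tag{18}$$

**Step 3: the bound $h^4/\sqrt\varepsilon$.** Let $\varepsilon>0$. Both $\rho_a$ and $\pi$ give mass at most $2h^{10}$ to $\{|y-T(x)|>CM\}$. Apply Pinsker's inequality to their conditional laws given $x$, and then the chain rule for relative entropy:
$$\|b_a-b\|^2\le CM^2\,\mathrm{KL}(\rho_a\|\pi)+Ch^{10}.$$
Proposition 4.3(ii) and (17) therefore give
$$\mathbb E_a\|b_a-b\|^2\le C\frac{M^4r^2}{s\varepsilon}+Ch^{10}.$$

For $x\in E$, integration by parts and (15) give
$$|\mathbb E_ab(\Phi_a(x))|=\Big|\int p_x\nabla w_\varepsilon\Big|\le CM^2/r .$$
Average the identity $b=b\circ\Phi_a+(b_a-b)\circ\Phi_a+(b-b_a\circ\Phi_a)$ over $a$. Since $\Phi_a$ preserves $q_0$ and $\varepsilon\le M^2$,
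$$\|b1_E\|^2\le C\Big(\frac{sM^4}{r^2}+\frac{M^4r^2}{s\varepsilon}+h^{10}\Big).$$
The admissible choice $r^2=s\sqrt\varepsilon$ yields
$$\|b1_E\|^2\le CM^4/\sqrt\varepsilon.\tag{19}$$

Finally, sum over the $O(\log(1/h))$ sets $E$ and add the boundary contribution. If $\varepsilon\le k^{-2/d}$, then $\log k\le C\log(1/h)$, and (18) and (19) give the two terms of the minimum. If $\varepsilon>k^{-2/d}$, then $h^4/\sqrt\varepsilon\le\sqrt2\,h^3$, so (19) alone suffices. ∎

*Proof of the lower bound.* Let $\mathcal G$ be the event described in Proposition 4.4(i), and define
$$\pi'=\mathbb E\Big[1_{\mathcal G}\,\frac1k\sum_{ij}P_{ij}1_{\{|x_i-z_j|\le M\}}\,\delta_{(x_i,y_j)}\Big]\le\pi .$$
This measure has mass at least $1-2h^{10}$. By exchangeability, its density with respect to $q_0\otimes q_1$ is
$$k\,\mathbb E\big[1_{\mathcal G}P_{11}\mid x_1=x,\ y_1=y\big]\,1_{\{|x-T^{-1}(y)|\le M\}}.$$
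We claim that this density is at most $Ct_0^{-d}$, where $t_0=h^2/M\le h$. If $\varepsilon\le k^{-2/d}$, the claim follows from $k\le Ch^{-d}$.

Otherwise $\varepsilon\ge h^2/2$. Work on $\mathcal G$, with $|x_1-z_1|\le M$, and let $j$ satisfy $|y_j-y_1|\le t_0$. By (5),
$$P_{1j}P_{i1}=P_{11}P_{ij}\exp\big(\langle x_1-x_i,\ y_j-y_1\rangle/\lambda\big).$$
If $|x_i-z_j|\le M$, then $|x_1-x_i|\le CM$, so the exponential is at least $c$. Such indices $i$ carry at least half of column $j$. Summing over them gives $P_{1j}\ge cP_{11}$.

Hence $P_{11}\le C/n$, where $n=\#\{j:|y_j-y_1|\le t_0\}$. Given $x_1$ and $y_1$, the variable $n-1$ is binomial with parameters $k-1$ and $p\ge ct_0^d$. Thus $\mathbb E[1/n\mid x_1,y_1]\le1/(kp)$, which proves the claim.

Disintegrate $\pi'=q_0(dx)\pi'_x(dy)$. Outside a set of $q_0$-measure $4h^{10}$, the measure $\pi'_x$ has mass at least $\frac12$. Fix such an $x$. The measure $\pi'_x$ is supported within distance $\Lambda M$ of $T(x)$ and has Lebesgue density at most $Ct_0^{-d}$.

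Let $\ell$ be an affine function with $|\nabla\ell|=1$ and $\ell\ge0$ on $\Omega_1$. For a small enough constant $c$,
$$\pi'_x(\ell\le t)\le Ct_0^{-d}M^{d-1}t\le\tfrac14,\qquad\text{where }t=c\,t_0^dM^{1-d}=c\,h^{1+(2d-1)\delta}.$$
It follows that $\ell(m_\pi(x))\ge\int\ell\,d\pi'_x\ge t/4$. Since $\ell$ was arbitrary and $\Omega_1$ is convex, $m_\pi(x)$ lies at distance at least $t/4$ from $\partial\Omega_1$.

However, $q_1$ gives mass at least $ct$ to the points within $t/8$ of $\partial\Omega_1$. Any coupling of $(m_\pi)_\#q_0$ with $q_1$ must therefore move mass at least $ct-4h^{10}$ by at least $t/8$. So
$$\mathrm{err}(\pi)\ge c\,t^3\ge c\,h^{3+(6d-3)\delta}.\qquad∎$$

The three listed cases follow directly. The last one uses $\min\{\varepsilon,h^4/\sqrt\varepsilon\}\le h^{8/3}$.

### B.5 Corollary 4.6

*Proof.* (i) By Theorem 4.2 and (1), the baseline variance is at least $ck_0^{-2/d}$, while the new variance is at most $C(\varepsilon+k^{-2/d})$. The claim follows by taking the constant in the statement large enough.

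(ii) Apply Theorem 4.5 with an exponent $\delta'$ much smaller than $\delta$. For large $k_0$,
$$\mathrm{err}(\pi_{k_0,\varepsilon})\ge k_0^{-(3+\delta')/d},\qquad\mathrm{err}(\pi_{k,\varepsilon})\le C\big(\varepsilon^{(3-\delta')/2}+k^{-(8/3-\delta')/d}\big).$$
Under the stated conditions, the ratio of the second bound to the first tends to zero as $k_0\to\infty$. For $\varepsilon=0$, use $\mathrm{err}(\pi_{k,0})\le k^{-(3-\delta')/d}$ instead. ∎
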